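# The limits of RGNMR: a sampling threshold and a two-outlier trap in robust matrix completion

Claude

*Autonomous unpublished manuscript*

## Abstract

RGNMR is a Gauss–Newton method that recovers a low rank matrix from partial and partly corrupted observations. For rank $r$, incoherence $\mu$ and condition number $\kappa$, its local guarantee requires at least order $\mu^2r^2\kappa^2$ observations per row and allows a corruption rate of order $1/(\mu r\kappa)$. Its authors leave open whether $\kappa$ can be removed. We show that it can be removed from the corruption rate, but not from the sample size.

Consider an $n\times n$ target and initial errors up to $\varepsilon\sigma_r^*$, where $\sigma_r^*$ is its smallest nonzero singular value. Beyond the usual term $\mu r\log n/n$, the critical sampling probability is $p\asymp\min\{\mu r\kappa/n,\varepsilon^2\}$, up to at most a logarithmic factor. Below it, the guarantee fails for *every* target matrix. Above it, the same algorithm converges at the optimal corruption rate, of order $1/(\mu r)$.

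The same threshold governs the trimmed least squares objective behind the method. For every target with a separated smallest singular value, *two* outliers create a spurious strict local minimum at distance of order $\sqrt p\,\sigma_r^*$. This point is a fixed point of RGNMR even when the number of outliers is known, and its distance has the smallest possible order.

## 1 Introduction

Many data matrices are of low rank, incomplete, and contaminated by gross errors. In robust matrix completion (RMC) one observes $X=L^*+S^*$ on a set $\Omega\subset[n_1]\times[n_2]$, where $L^*$ has rank $r$ and $S^*$ is sparse. The goal is to recover $L^*$. Guarantees for factorization-based methods usually rest on a local theorem, which states that the method converges from every well-behaved point near $L^*$. We determine how far this theorem can be improved for the RGNMR method of Vaknin Laufer and Nadler (2025).

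**Related work.** Nonconvex RMC guarantees were derived by Yi et al. (2016), Cherapanamjeri et al. (2017) and Wang and Wei (2024). RGNMR combines the Gauss–Newton step of Zilber and Nadler (2022) with the removal of large residuals, as in Yan et al. (2013). Its local sample requirement equals that of Zheng and Lafferty (2016) for uncorrupted data.

Without outliers, Cai et al. (2026) and Hariri (2026) obtained sample sizes nearly linear in $r$, with logarithmic and no dependence on $\kappa$, respectively. These results follow specially constructed trajectories. The theorem of Cai et al. that is uniform over initial points has radius of order $\sqrt p\,\sigma_r^*$.

Known negative results include failures under non-uniform sampling (Cheng and Ge, 2018; Yalçın et al., 2021), ill-posed instances (Tanner et al., 2018), limits of the $\ell_1$ loss (Ma and Fattahi, 2023), and a lower bound for the spectral initializer (Cai et al., 2026). That outliers can mask one another is a classical observation in robust statistics (Rousseeuw and Leroy, 1987).

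**Limitations of existing guarantees.** Vaknin Laufer and Nadler note that their conditions on both the sample size and the corruption rate involve $\kappa$, although their simulations show no such dependence. They also expect that their condition on the initial point can be relaxed. Finally, their theorem concerns a constrained variant of RGNMR, and says nothing about the variant used in practice.

**Our contributions.** Theorem 3.1 gives a lower bound on the sample size, valid for each individual target matrix. Theorem 3.2 nearly matches it. It replaces $\mu^2r^2\kappa^2$ by $\mu r\kappa$ up to a logarithm, and removes $\kappa$ from both the corruption rate and the radius. Theorem 3.3 constructs a spurious local minimum that is a fixed point of the practical variant. Theorem 3.4 shows that its distance from $L^*$ is optimal.

## 2 The RGNMR algorithm

For a set of entries $\Lambda$, write $\|A\|_\Lambda^2=\sum_{(i,j)\in\Lambda}A_{ij}^2$. Let $\Lambda_*\subset\Omega$ be the set of corrupted entries and $k^*=|\Lambda_*|$. Let $d_i$ and $d'_j$ be the numbers of observed entries in row $i$ and column $j$.

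Given $L_t=U_tV_t^\top$ and a set $\Lambda_t$ of suspected outliers, both variants compute $(U_{t+1},V_{t+1})$ by minimizing

$$\|U_tV^\top+UV_t^\top-U_tV_t^\top-X\|_{\Omega\setminus\Lambda_t}.\tag{1}$$

**Original RGNMR.** This variant receives a number $k$. It takes the minimizer of (1) with least $\|U\|_F^2+\|V\|_F^2$, and lets $\Lambda_{t+1}$ consist of the $k$ largest residuals of the linearized fit on $\Omega$. Its underlying objective is

$$F_k(L)=\min_{\Lambda\subset\Omega,\ |\Lambda|=k}\|L-X\|^2_{\Omega\setminus\Lambda},\qquad \operatorname{rank}L=r .$$

**Modified RGNMR.** This variant receives a corruption rate $\alpha$, an over-removal factor $\gamma\ge1$, and $\delta>0$. An observed entry belongs to $\Lambda_t$ if its residual $|L_t-X|_{ij}$ strictly exceeds both the $\lceil\gamma\alpha d_i\rceil$-th largest in its row and the $\lceil\gamma\alpha d_j'\rceil$-th largest in its column. Problem (1) is solved subject to

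$$\|U-U_t\|_F^2+\|V-V_t\|_F^2\le\delta/4^{t+1}$$

and to $(U,V)\in\mathcal B_\mu$, where

$$\mathcal B_\mu=\left\{(U,V):\ \|U\|_{2,\infty}^2\le 3\mu r\sigma_1^*/n_1,\ \ \|V\|_{2,\infty}^2\le 3\mu r\sigma_1^*/n_2\right\}.$$

Theorems 3.1 and 3.2 hold for every choice among the minimizers.

## 3 Lower bounds and recovery guarantees

**Notations.** We take $n_1\ge n_2$. The compact SVD of $L^*$ is $\bar U\Sigma\bar V^\top$, with singular values $\sigma_1^*\ge\dots\ge\sigma_r^*$ and $\kappa=\sigma_1^*/\sigma_r^*$. The largest row norm of $A$ is $\|A\|_{2,\infty}$. We set $p_0=\mu r\log n_1/n_2$.

**Assumptions.** We use the model of Vaknin Laufer and Nadler throughout.

1. The matrix $L^*$ is fixed, with $\|\bar U\|^2_{2,\infty}\le\mu r/n_1$ and $\|\bar V\|^2_{2,\infty}\le\mu r/n_2$.
2. Entries belong to $\Omega$ independently with probability $p$.
3. The set $\Lambda_*$ has at most $\alpha d_i$ entries in row $i$ and at most $\alpha d_j'$ in column $j$. The matrix $S^*$ may depend on $\Omega$.

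**Main theorems.** The set of permitted initial points is

$$\mathcal B(\varepsilon)=\left\{(U,V)\in\mathcal B_\mu:\ \|UV^\top-L^*\|_F\le\varepsilon\sigma_r^*,\ \ \|U^\top U-V^\top V\|_F\le\sigma_r^*/20\right\}.$$

A pair is *balanced* if $U^\top U=V^\top V$. Below, $\varepsilon_0,c_0,\gamma_0$ are positive absolute constants. Fix $K\ge25$ and suppose that

$$0<\varepsilon\le\min\{\varepsilon_0,1/K\},\qquad 25\varepsilon^2\le\delta/\sigma_r^*\le K\varepsilon^2.\tag{2}$$

The setting of Vaknin Laufer and Nadler is $K=c_e$ and $\varepsilon=1/(c_e\sqrt\kappa)$, for a large constant $c_e$. The positive constants $C,c$ depend only on $K$ in the first two theorems, and are absolute in the last two.

Our first theorem shows that the guarantee fails below a threshold, even without outliers.

**Theorem 3.1.** *Assume (2), $S^*=0$, $\gamma\alpha\le c_0/(\mu r)$, and*

$$Cp_0\le p\le c\min\{\mu r\kappa/n_2,\ \varepsilon^2\}.$$

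*For every $L^*$, with probability at least $1-n_1^{-2}$, there is a balanced $(U_0,V_0)\in\mathcal B(\varepsilon)$ from which modified RGNMR satisfies*

$$\|L_1-L^*\|_F\ge2\varepsilon\sigma_r^*,\qquad \|L_t-L^*\|_F\ge\varepsilon\sigma_r^*/6\quad\text{for all }t\ge1.$$

Our second theorem shows that it holds above the threshold. Define

$$\ell=1+\frac{\log(\mu r\kappa)}{\log(1/\varepsilon)}.$$

**Theorem 3.2.** *Assume (2), $\gamma\ge\gamma_0$, $\gamma\alpha\le c_0/(\mu r)$, and*

$$p\ge C\left(p_0+\min\{\ell\mu r\kappa/n_2,\ \varepsilon^2\}\right).\tag{3}$$

*With probability at least $1-n_1^{-2}$, for every $S^*$ satisfying Assumption 3 and every $(U_0,V_0)\in\mathcal B(\varepsilon)$, modified RGNMR satisfies*

$$\|L_t-L^*\|_F\le2^{-t}\varepsilon\sigma_r^*\quad\text{for all }t\ge0.$$

In Theorem 3.1, the first step fits the linearized problem perfectly and yet moves away from $L^*$. The later steps are too short to undo it. The next obstruction does not involve step lengths.

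**Theorem 3.3.** *Suppose that $r=1$ or $\sigma^*_{r-1}\ge2\sigma_r^*$, and that $Cp_0\le p\le c$. With probability at least $1-n_1^{-2}$, the set $\Omega$ contains a full $2\times2$ submatrix, and the following holds for every such submatrix.*

*Let $S^*$ satisfy Assumption 3 with $\alpha\le c/(\mu r)$ and equal*

$$\begin{pmatrix}p\sigma_r^*&0\\0&p\sigma_r^*\end{pmatrix}$$

*on this submatrix. Let its other nonzero entries, if any, have magnitude at least $p\sigma_r^*$. For $k=k^*$ there is a rank $r$ matrix $L^\dagger$ such that:*

1. *$\sqrt p\,\sigma_r^*\le\|L^\dagger-L^*\|_F\le2\sqrt p\,\sigma_r^*$.*
2. *$L^\dagger$ is a strict local minimum of $F_k$. The objective is smooth near $L^\dagger$, with positive definite Hessian on the rank $r$ manifold.*
3. *Original RGNMR never moves when started from a balanced factorization of $L^\dagger$, with $\Lambda_0$ its $k$ largest residuals.*
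4. *If $p\le c\mu r\kappa/n_1$, this factorization belongs to $\mathcal B_\mu$.*

**Theorem 3.4.** *Let $\varepsilon\le\varepsilon_0$ and assume (3). With probability at least $1-n_1^{-2}$, whenever $k^*\le k\le c_0pn_2/(\mu r)$, no local minimum of $F_k$ other than $L^*$ has a factorization in $\mathcal B(\varepsilon)$. If $p\ge C(p_0+\varepsilon^2)$, there is no other local minimum within distance $\varepsilon\sigma_r^*$ of $L^*$, regardless of row norms.*

**Remark 3.1.** Consider just two outliers and a target as in Theorem 3.3. The closest spurious local minimum that they can create is at distance $\Theta(\sqrt p\,\sigma_r^*)$. In particular, original RGNMR has no basin of constant relative radius as $p\to0$, even for $r=\mu=\kappa=1$. When $n_1\asymp n_2$, the last two theorems give the same threshold on $p$ as the first two.

**Remark 3.2.** At $L^\dagger$ the method keeps the two outliers and discards the two clean corners of the submatrix. The discarded set has the same row and column counts as $\Lambda_*$. Hence knowing the exact number of outliers in every row and column does not remove this local minimum.

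**Comparison to other recovery guarantees.** The table lists local requirements up to constants.

| Result | Sample size $pn_2$ | Corruption rate | Radius $\varepsilon$ |
|---|---|---|---|
| Zilber and Nadler (2022), Thm. 3.5 | $\mu r\log n_1+\mu^2r^2\kappa^2$ | $0$ | $\kappa^{-1/2}$ |
| Cai et al. (2026), Thm. 4.1 ($n_1=n_2$) | $\mu r\log n_1$ | $0$ | $\sqrt p$ |
| Vaknin Laufer and Nadler (2025) | $\mu r\log n_1+\mu^2r^2\kappa^2$ | $1/(\mu r\kappa)$ | $\kappa^{-1/2}$ |
| Theorem 3.2 | $\mu r\log n_1+\min\{\ell\mu r\kappa,\varepsilon^2n_2\}$ | $1/(\mu r)$ | up to a constant |

By Theorem 3.1, the minimum in the last row is necessary up to the factor $\ell$. At the radius $1/(c_e\sqrt\kappa)$ we have $\ell\le3+2\log(\mu r)/\log(2\kappa)$. The two bounds then agree up to constants whenever $\mu r$ is at most a fixed power of $\kappa$.

The other two requirements are known to be necessary for any method in the worst case. See Candès and Tao (2010) for $\mu r\log n_1$, and the discussion in Cherapanamjeri et al. (2017) for $1/(\mu r)$.

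## 4 Limitations and future research

Our lower bounds concern guarantees that are uniform over initial points. The bad initial points depend on $\Omega$, and we do not claim that a spectral initializer finds them. The results are therefore compatible with the reported empirical insensitivity to $\kappa$.

We have not determined whether $\ell$ is necessary. Theorem 3.1 uses the prescribed step radii, while Theorem 3.3 uses the exact outlier count. A variant with both different radii and over-removal is covered by neither. Finally, the Hessian condition makes $L^\dagger$ attracting for gradient descent with small steps, but we do not prove attraction for undamped Gauss–Newton steps.

## A Proofs of Theorems 3.1–3.4

By scaling, we assume $\sigma_r^*=1$. We set $m=\mu r$, $\eta=1/100$, $c_0=\eta^2/8$ and $\gamma_0=1+8/\eta^2$, and take $\varepsilon_0$ sufficiently small. Note that (2) gives $\delta\le\varepsilon$.

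### A.1 Auxiliary lemmas

The lemmas are proved in Appendix B. Let $T=\{A\bar V^\top+\bar UB^\top\}$ be the tangent space at $L^*$. Call a set *$\theta$-sparse* if it has at most $2\theta pn_2$ entries in each row and at most $2\theta pn_1$ in each column. The first lemma is standard.

**Lemma A.1.** *For each $\nu\in(0,1/2)$ there is $C$ such that the following holds for $p\ge Cp_0$, with probability at least $1-n_1^{-4}$. All ratios $d_i/(pn_2)$ and $d_j'/(pn_1)$ lie in $[1/2,3/2]$. For all $Z\in T$ and all $\theta$-sparse $\Lambda$,*

$$\left|\|Z\|_\Omega^2-p\|Z\|_F^2\right|\le\nu p\|Z\|_F^2,\qquad \|Z\|_\Lambda^2\le4\theta mp\|Z\|_F^2 .$$

On this event $\Lambda_*$ is $\alpha$-sparse, and the sets removed by modified RGNMR are $\gamma\alpha$-sparse. With $\nu=0.1$ and $\theta\le2c_0/m$, we get

$$\|Z\|_\Lambda\le\eta\sqrt p\|Z\|_F,\qquad 0.9\sqrt p\|Z\|_F\le\|Z\|_{\Omega\setminus\Lambda}\le1.1\sqrt p\|Z\|_F.\tag{4}$$

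Call $(U,V)$ *regular* if all singular values of both factors lie in $[0.9,1.1\sqrt\kappa]$. As in Tong et al. (2021), we compare a pair to factorizations of $L^*$ that need not be balanced.

**Lemma A.2.**

*(a) If $\|UV^\top-L^*\|_F\le\varepsilon_0$ and $\|U^\top U-V^\top V\|_F\le1/20$, then $(U,V)$ is regular. Under (2), so are all iterates of modified RGNMR started from it.*

*(b) If $(U,V)$ is regular and $\|UV^\top-L^*\|_F\le h\le\varepsilon_0$, there is $(U^*,V^*)\in\mathcal B_\mu$ with $U^*V^{*\top}=L^*$ and $\|U-U^*\|_F^2+\|V-V^*\|_F^2\le2h^2$.*

**Lemma A.3.** *Let $U=(\bar U+A)\Sigma^{1/2}$ and $V=(\bar V+B)\Sigma^{1/2}$, where $\|A\|_{op},\|B\|_{op}\le\nu\le1/2$. There is a positive definite $Q$ such that $(UQ,VQ^{-1})$ is balanced and $\|Q^{\pm1}\|_{op}\le1+2\nu$.*

The next lemma replaces the estimate of Keshavan et al. (2010, Lemma 7.1) that leads to the term $\mu^2r^2\kappa^2$. It counts edges between small vertex sets, a standard device for random graphs (see Feige and Ofek, 2005).

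**Lemma A.4.** *Under (2) and (3), the following holds with probability at least $1-n_1^{-4}$, for all $0<h\le\varepsilon$ and all $A,B$. Suppose that*

$$\|A\|_{2,\infty}^2\le12m\kappa/n_1,\qquad\|B\|_{2,\infty}^2\le12m\kappa/n_2,$$

*and that one of $\|A\|_F,\|B\|_F$ is at most $2h$ and the other is at most $2\sqrt Kh$. Then $\|AB^\top\|_\Omega\le\eta\sqrt p\,h$. If $p\ge C\varepsilon^2$, the row bounds are not needed.*

For the last lemma, let $\hat U=\bar U/\sqrt p$ and $\hat V=\bar V/\sqrt p$, with rows $\hat U_i$ and $\hat V_j$ viewed as column vectors.

**Lemma A.5.** *Let $Cp_0\le p\le c$, with $C$ large. With probability at least $1-n_1^{-3}$, the set $\Omega$ contains a full $2\times2$ submatrix, and for all $i\ne i'$,*

$$\Big\|\sum_{j:\ (i,j),(i',j)\in\Omega}\hat V_j\hat V_j^\top\Big\|_{op}\le\max\{e^2c,\ 8/C\}.\tag{5}$$

*The same bound holds for $\hat U$ and all pairs of distinct columns.*

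### A.2 Proof of Theorem 3.1

The first step radius is $\Delta=\sqrt\delta/2$, and $2.5\varepsilon\le\Delta\le\sqrt\varepsilon/2$. All later radii also sum to $\Delta$. Let $\lambda=2\Delta/\varepsilon-1/2>1$, so that

$$\lambda\varepsilon/2=\Delta-\varepsilon/4,\qquad(1+\lambda)\varepsilon/2=\Delta+\varepsilon/4.$$

**The initial point.** Fix a set $H$ of $N=\lceil4\delta n_2/(m\kappa)\rceil$ columns. Since $m/n_2\le p\le c\varepsilon^2$,

$$Nm/n_2\le0.1,\qquad pN\le c(1+4K)\varepsilon^2 .$$

Let $g\in\mathbb R^{n_2}$ be supported on $H$, with entries $\pm\varepsilon/(2\sqrt N)$. By averaging over signs, we may fix them so that $\|\bar V^\top g\|^2\le\|g\|^2m/n_2$. With $P=I-\bar V\bar V^\top$, this gives $\|Pg\|\ge(1-\varepsilon)\varepsilon/2$.

Let $\mathcal I$ be the set of rows with an observation in a column of $H$. Put $u=\bar Ue_r$. Let $f$ equal $-(1+1/\lambda)u$ on $\mathcal I$ and zero elsewhere. By (4), for small $c$,

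$$\|f\|^2\le4\sum_{j\in H}\|ue_j^\top\|_\Omega^2\le5pN\le(\varepsilon/100)^2.$$

With $U^*=\bar U\Sigma^{1/2}$ and $V^*=\bar V\Sigma^{1/2}$, define

$$U=U^*+fe_r^\top,\qquad V=V^*+ge_r^\top,\qquad V'=V^*+(1+\lambda)ge_r^\top .$$

On the rows in $\mathcal I$ we have $U=U^*D$, where $D=\operatorname{diag}(1,\dots,1,-1/\lambda)$. So the rows of $U$ are no longer than those of $U^*$. Also,

$$(1+\lambda)|g_j|\le\sqrt{\delta/N}\le\tfrac12\sqrt{m\kappa/n_2},$$

so the rows of $V$ and $V'$ have norm at most $1.5\sqrt{m\kappa/n_2}$. Finally,

$$\|UV^\top-L^*\|_F\le\|f\|+\|g\|+\|f\|\|g\|\le\varepsilon.$$

Lemma A.3 gives $Q$ with $\|Q^{\pm1}\|_{op}\le1+\varepsilon$. The pair $(U_0,V_0)=(UQ,VQ^{-1})$ is balanced and lies in $\mathcal B(\varepsilon)$.

**An exact solution of the first step.** The pair $(U^*Q,V'Q^{-1})$ lies in $\mathcal B_\mu$. It is feasible, since its distance from $(U_0,V_0)$ is at most

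$$(1+\varepsilon)(\Delta-\varepsilon/4+\varepsilon/100)\le\Delta.$$

Its linearized product is

$$U^*V^\top+U(V'-V)^\top=L^*+\big((1+\lambda)u+\lambda f\big)g^\top .$$

The last term vanishes outside the columns $H$ and on the rows $\mathcal I$, hence on all of $\Omega$. The minimum of (1) is therefore zero.

**The other solutions.** We claim that

$$AV^\top+UB^\top=0\text{ on }\Omega\setminus\Lambda_0\quad\Longrightarrow\quad(A,B)=(UG,-VG^\top)\text{ for some }G.\tag{6}$$

Consider $\tilde L=U(V^*_{H^c})^\top$, where the subscript selects rows. Its singular subspaces are spanned by $\bar U+fe_r^\top$ and $\bar V_{H^c}$. Both matrices have least singular value at least $0.9$, and their rows are no longer than those of $\bar U$ and $\bar V$. So $\tilde L$ has rank $r$ and incoherence at most $2\mu$.

The matrix $\tilde L$ depends only on the observations in the columns $H$. Conditionally on these, Lemma A.1 applies to $\tilde L$ and the remaining observations. Since $n_2-N\ge0.9n_2$, the set $\Lambda_0$ is still $\gamma\alpha$-sparse in this submatrix. By (4), $AV_{H^c}^\top+UB_{H^c}^\top$ vanishes identically. Hence $A=UG$ and $B_{H^c}=-V_{H^c}G^\top$ for some $G$.

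After subtracting $(UG,-VG^\top)$, we may assume that $A=0$ and that $B$ is supported on $H$. Then $UB^\top$ agrees on $\Omega$ with $U^*DB^\top\in T$, and (4) gives $B=0$. This proves (6).

**Conclusion.** Property (6) passes from $(U,V)$ to $(U_0,V_0)$. So every minimizer of the first step has the form

$$(U_1,V_1)=(U^*Q+U_0G,\ V'Q^{-1}-V_0G^\top).$$

Feasibility gives $\|U_0G\|_F\le2\Delta$, and regularity gives $\|G\|_{op}\le3\Delta$. Since $PV_1=Pg\,e_r^\top Q^{-1}((1+\lambda)I-G^\top)$,

$$\|PV_1\|_F\ge\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac\varepsilon2\,(1+\lambda-3\Delta)\ge\Delta+\frac\varepsilon5 .$$

The later steps have total length at most $\Delta$, so $\|PV_t\|_F\ge\varepsilon/5$ for all $t\ge1$. Both claims follow from

$$\|L_t-L^*\|_F\ge\|U_tV_t^\top P\|_F\ge0.9\|PV_t\|_F.\qquad\blacksquare$$

### A.3 Proof of Theorem 3.2

We work on the events of Lemmas A.1 and A.4. Suppose inductively that $E=L_t-L^*$ satisfies $\|E\|_F\le h=2^{-t}\varepsilon$. Take $(U^*,V^*)$ from Lemma A.2 and write

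$$A=U_t-U^*,\quad B=V_t-V^*,\quad A'=U_{t+1}-U_t,\quad B'=V_{t+1}-V_t.$$

Then $\|A\|_F^2+\|B\|_F^2\le2h^2\le\delta/4^{t+1}$, so $(U^*,V^*)$ is feasible. Also $\|A'\|_F^2+\|B'\|_F^2\le Kh^2/4$. By Lemma A.4, each of $AB^\top$, $AB'^\top$ and $A'B^\top$ has norm at most $\eta\sqrt p\,h$ on $\Omega$.

**The retained outliers.** We have $E=Z_0+AB^\top$, with $Z_0\in T$ and $\|Z_0\|_F\le h+h^2$. By (4),

$$\|E\|_{\Lambda_*}\le3\eta\sqrt p\,h,\qquad\|E\|_\Omega\le2\sqrt p\,h.$$

We now use the counting argument of Yi et al. (2016). At least $(\gamma-1)\alpha d_i$ of the $\lceil\gamma\alpha d_i\rceil$ largest residuals in row $i$ are uncorrupted. The squared threshold of this row is therefore at most

$$\frac1{(\gamma-1)\alpha d_i}\sum_{j:(i,j)\in\Omega}E_{ij}^2,$$

and likewise for columns. The squared residual of a retained entry is at most the sum of its two squared thresholds. Summing over the retained outliers and using Assumption 3,

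$$\|L_t-X\|^2_{\Lambda_*\setminus\Lambda_t}\le\frac2{\gamma-1}\|E\|_\Omega^2\le\eta^2ph^2.$$

Since $S^*=E-(L_t-X)$, we get $\|S^*\|_{\Omega\setminus\Lambda_t}\le4\eta\sqrt p\,h$.

**The step.** Define

$$Z=(A+A')V^{*\top}+U^*(B+B')^\top\in T.$$

The residual in (1) equals $Z+AB^\top+AB'^\top+A'B^\top-S^*$ at $(U_{t+1},V_{t+1})$. It equals $-AB^\top-S^*$ at $(U^*,V^*)$. By optimality and the triangle inequality,

$$\|Z\|_{\Omega\setminus\Lambda_t}\le4\eta\sqrt p\,h+2\|S^*\|_{\Omega\setminus\Lambda_t}\le12\eta\sqrt p\,h.$$

By (4), $\|Z\|_F\le h/7$. Finally, $L_{t+1}-L^*=Z+(A+A')(B+B')^\top$ and $Kh\le1$, so

$$\|L_{t+1}-L^*\|_F\le h/7+(2+K/4)h^2\le h/2.\qquad\blacksquare$$

### A.4 Proof of Theorem 3.3

We construct an explicit point with small gradient and uniformly positive Hessian, and then correct it to a local minimum. In this proof, $o(1)$ denotes a quantity that tends to zero as $C\to\infty$ and $c\to0$, uniformly in everything else. We work on the events of Lemmas A.1 and A.5, with $\nu=o(1)$.

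Let the submatrix be $\mathcal I\times\mathcal J=\{i_1,i_2\}\times\{j_1,j_2\}$. Obtain $\Lambda$ from $\Lambda_*$ by replacing $(i_1,j_1),(i_2,j_2)$ with $(i_1,j_2),(i_2,j_1)$. Then $\Lambda$ is $\alpha$-sparse. Put $\Omega'=\Omega\setminus\Lambda$. The rows of $\hat U$ and $\hat V$ have norm $o(1)$, and Lemma A.1 gives

$$\|A\hat V^\top+\hat UB^\top\|_{\Omega'}^2=(1+o(1))\|A\bar V^\top+\bar UB^\top\|_F^2\quad\text{for all }A,B.\tag{7}$$

**Step 1: the approximate minimum.** For $s=1,2$, let

$$N_s=\{j:\ (i_s,j)\in\Omega',\ (i_{3-s},j)\notin\Omega\}.$$

The sets $N_1,N_2,\mathcal J$ are disjoint. By (5), and by (7) applied to the single row $i_s$, the restriction of $\hat V$ to the rows $N_s$ has Gram matrix $I+o(1)$. It is thus within $o(1)$, in operator norm, of a matrix $W_s\in\mathbb R^{n_2\times r}$ that is supported on $N_s$ and has orthonormal columns. Put $w_s=W_se_r$. Define $N_s'$, $W_s'$ and $w_s'$ in the same way from column $j_s$ and $\hat U$.

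Let $\tau=(\sqrt5-1)/2$ and $x=\sqrt\tau$. Then $\tau^2=1-\tau$ and $1+\tau=1/\tau$. Define

$$f^\circ=-\tau^2(w_1'+w_2'),\quad g^\circ=-\tau^2(w_1+w_2),\quad f=x\mathbf 1_{\mathcal I}+f^\circ,\quad g=x\mathbf 1_{\mathcal J}+g^\circ.$$

All entries of $f^\circ$ and $g^\circ$ are $o(1)$. The restriction of $\bar U$ to $N_s'$ has operator norm $(1+o(1))\sqrt p$, so $\|\bar U^\top f^\circ\|$ and $\|\bar U^\top f\|$ are $o(1)$. By (5),

$$\max_{i\notin\mathcal I}\sum_{j:(i,j)\in\Omega}(g_j^\circ)^2=o(1),\qquad\max_{j\notin\mathcal J}\sum_{i:(i,j)\in\Omega}(f_i^\circ)^2=o(1).\tag{8}$$

For $(A,B)$ with $\bar U^\top A=0$, put $\tilde A=fe_r^\top+A$, $\tilde B=ge_r^\top+B$, and

$$L(A,B)=(\bar U+\sqrt p\,\tilde A\Sigma^{-1})(\bar V\Sigma+\sqrt p\,\tilde B)^\top .$$

The product of $\bar U^\top$ with the left factor is a fixed invertible matrix. This normalization determines the factorization uniquely, so on the unit ball $(A,B)$ is a chart of the rank $r$ manifold. Moreover,

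$$\frac{L(A,B)-L^*}{p}=\tilde A\hat V^\top+\hat U\tilde B^\top+\tilde A\Sigma^{-1}\tilde B^\top.\tag{9}$$

With $\hat u=\hat Ue_r$ and $\hat v=\hat Ve_r$, we obtain

$$\Phi(A,B):=p^{-2}\|L(A,B)-X\|^2_{\Omega'}=\|\rho+Y+A\Sigma^{-1}B^\top\|^2_{\Omega'},$$

where

$$\rho=f\hat v^\top+\hat ug^\top+fg^\top-S^*/p,\qquad Y=A(\hat V+ge_r^\top)^\top+(\hat U+fe_r^\top)B^\top.$$

By (7), the norms on $\Omega'$ of $\rho$ and of the linear map $(A,B)\mapsto Y$ are bounded by absolute constants.

**Step 2: the residual and its derivative.** Let $\|A\|_F^2+\|B\|_F^2=1$. Denote row $i_s$ of $A$ by $a_s$ and row $j_s$ of $B$ by $b_s$. Let $A^\circ,B^\circ$ be $A,B$ with these rows set to zero. Put $D=\operatorname{diag}(1,\dots,1,\tau)$.

Call the part of $\Omega'$ outside the rows $\mathcal I$ and the columns $\mathcal J$ the *bulk*. Substituting the definitions and using (5) and (8) gives the following, up to $o(1)$ in Frobenius norm.

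| Part of $\Omega'$ | $\rho$ | $Y$ |
|---|---|---|
| entry $(i_s,j_s)$ | $-\tau^2$ | $x(a_{s,r}+b_{s,r})$ |
| rest of row $i_s$ | $x\tau w_s$ | $W_sDa_s+xBe_r$ on $N_s$ |
| rest of column $j_s$ | $x\tau w_s'$ | $W_s'Db_s+xAe_r$ on $N_s'$ |
| bulk | $f^\circ\hat v^\top+\hat ug^{\circ\top}$ | $A^\circ\hat V^\top+\hat UB^{\circ\top}$ |

We will not need the values of $Y$ on the rest of these rows and columns. There $\rho$ has norm $o(1)$, and the contribution to $\|Y\|_{\Omega'}^2$ is nonnegative.

We have $\|\bar U^\top A^\circ\|_F=o(1)$, because $\bar U^\top A=0$ and the rows of $\bar U$ are small. The two matrices in the last line of the table have norm $o(1)$ on the rows $\mathcal I$ and the columns $\mathcal J$. Hence (7) and polarization give

$$\|Y\|_{\rm bulk}^2=\|A^\circ\|_F^2+\|B^\circ\|_F^2+o(1),\qquad\langle\rho,Y\rangle_{\rm bulk}=f^{\circ\top}Ae_r+g^{\circ\top}Be_r+o(1).\tag{10}$$

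The bulk part of $\rho$ has *operator* norm $o(1)$. To see this, let $R$ be the restriction of $\hat ug^{\circ\top}$ to the bulk. By (7), the diagonal entries of $R^\top R$ are at most $2(g_j^\circ)^2=o(1)$. By (5), its other entries are at most $o(1)|g^\circ_jg^\circ_{j'}|$ in magnitude, so together they have Frobenius norm $o(1)$. The term $f^\circ\hat v^\top$ is treated in the same way. Consequently,

$$\langle\rho,A\Sigma^{-1}B^\top\rangle_{\rm bulk}=o(1).\tag{11}$$

**Step 3: the gradient.** Put $\Gamma_s=W_s^\top B$ and $\Gamma_s'=W_s'^\top A$. Fix $s$ and drop it from the notation, so that $a_l,b_l$ now denote the coordinates of $a_s,b_s$. By the table and (10), the contribution of $s$ to $\langle\rho,Y\rangle_{\Omega'}$ is, up to $o(1)$,

$$-x\tau^2(a_r+b_r)+x\tau(\tau a_r+x\Gamma_{rr})+x\tau(\tau b_r+x\Gamma'_{rr})-\tau^2(\Gamma_{rr}+\Gamma'_{rr})=0 .$$

Thus $\|\nabla\Phi(0)\|=o(1)$.

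**Step 4: the Hessian.** The quadratic part of $\Phi$ at zero is

$$\|Y\|^2_{\Omega'}+2\langle\rho,A\Sigma^{-1}B^\top\rangle_{\Omega'}.\tag{12}$$

To bound the first term from below, project the second and third lines of the table onto the ranges of $W_s$ and $W_s'$. Also write

$$\|A^\circ\|_F^2+\|B^\circ\|_F^2=\sum_s\left(\|\Gamma_s\|_F^2+\|\Gamma_s'\|_F^2\right)+\omega,\qquad\omega\ge0.$$

Then $\|Y\|_{\Omega'}^2\ge\omega+\sum_s\mathcal G-o(1)$. By (11), the second term of (12) is $\sum_s\sum_{l=1}^r\mathcal S_l+o(1)$. Here, for each $s$,

$$\mathcal G=\|Da+x\Gamma e_r\|^2+\|Db+x\Gamma'e_r\|^2+\|\Gamma\|_F^2+\|\Gamma'\|_F^2+\tau(a_r+b_r)^2,$$

$$\mathcal S_l=\frac{2x\tau(\Gamma_{rl}a_l+\Gamma'_{rl}b_l)-2\tau^2a_lb_l}{\sigma_l^*}.$$

These forms split into blocks with disjoint variables. For $l<r$, the corresponding block of $\mathcal G$ is

$$\mathcal G_l=(a_l+x\Gamma_{lr})^2+\Gamma_{lr}^2+\Gamma_{rl}^2+(b_l+x\Gamma'_{lr})^2+(\Gamma_{lr}')^2+(\Gamma_{rl}')^2 .$$

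It is a fixed positive definite form. Using $\tau^3+\tau^2=\tau$ and $(a+xy)^2+y^2\ge\tau a^2$, we get

$$\sigma_l^*|\mathcal S_l|\le\Gamma_{rl}^2+(\Gamma_{rl}')^2+(\tau^3+\tau^2)(a_l^2+b_l^2)\le\mathcal G_l.$$

Since $\sigma_l^*\ge2$, it follows that $\mathcal G_l+\mathcal S_l\ge\mathcal G_l/2$.

The block $\mathcal G_r$, in the variables $a_r,b_r,\Gamma_{rr},\Gamma'_{rr}$, is also positive definite. Completing squares,

$$\begin{aligned}\mathcal G_r+\mathcal S_r={}&\tau^{-1}(\Gamma_{rr}+2x\tau^2a_r)^2+\tau^{-1}(\Gamma'_{rr}+2x\tau^2b_r)^2\\&+(\tau^2-2\tau^4)(a_r-b_r)^2+(\tau-2\tau^4)(a_r+b_r)^2.\end{aligned}$$

This is positive definite because $2\tau^2<1$. The remaining entries of $\Gamma$ and $\Gamma'$ appear only as squares. Hence both (12) and $\|Y\|_{\Omega'}^2$ are at least $c_1-o(1)$, for an absolute constant $c_1>0$.

**Step 5: the exact minimum.** The third derivatives of $\Phi$ are bounded by an absolute constant on the unit ball, since $\|A\Sigma^{-1}B^\top\|_F\le\|A\|_F\|B\|_F$. So $\Phi$ is uniformly strongly convex on a ball of absolute radius around zero. By Step 3, it has a minimizer in this ball at distance $o(1)$ from zero. Let $L^\dagger$ be the corresponding matrix. By (9),

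$$\|L^\dagger-L^*\|_F^2/p=\|f\|^2+\|g\|^2+o(1)=4(\tau+\tau^4)+o(1).$$

Since $4(\tau+\tau^4)\approx3.06$, claim 1 follows.

Also by (9), the entries of $(L^\dagger-L^*)/p$ are $\tau+o(1)$ on $\mathcal I\times\mathcal J$ and $o(1)$ elsewhere. The observed residuals $|L^\dagger-X|_{ij}/p$ are therefore:

- at least $1-o(1)$ at outliers outside the submatrix;
- $\tau+o(1)$ at its two clean corners;
- $\tau^2+o(1)$ at its two corrupted corners;
- $o(1)$ at all other entries.

Since $\tau>\tau^2$, the $k$ largest residuals are exactly those in $\Lambda$, with a strict gap. Thus $F_k=p^2\Phi$ near $L^\dagger$, which proves claim 2.

Let $(U,V)$ be a balanced factorization of $L^\dagger$. By stationarity, it minimizes (1) when $(U_t,V_t,\Lambda_t)=(U,V,\Lambda)$. The derivative of the residual changes by $o(1)$ between zero and the minimizer. So by Step 4, no nonzero tangent vector at $L^\dagger$ vanishes on $\Omega'$. The minimizers of (1) are therefore exactly the pairs $(U+UG,V-VG^\top)$. Since

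$$\langle U,UG\rangle-\langle V,VG^\top\rangle=\operatorname{tr}\big((U^\top U-V^\top V)G\big)=0,$$

the one of least norm is $(U,V)$. The next removed set is again $\Lambda$, which proves claim 3.

Finally, apply Lemma A.3 with $\nu=2\sqrt p$ to the factors $(\bar U+\sqrt p\tilde A\Sigma^{-1})\Sigma^{1/2}$ and $(\bar V+\sqrt p\tilde B\Sigma^{-1})\Sigma^{1/2}$ of $L^\dagger$. The two balanced factors have row norms at most

$$(1+4\sqrt p)\big(\sqrt{m\kappa/n_i}+2\sqrt p\big),\qquad i=1,2.$$

This is below $\sqrt{3m\kappa/n_i}$ when $p\le cm\kappa/n_1$. Balanced factorizations differ only by an orthogonal matrix, so claim 4 follows. $\blacksquare$

### A.5 Proof of Theorem 3.4

We use the lemmas with $K=25$. Let $L=UV^\top$ be a local minimum with $(U,V)\in\mathcal B(\varepsilon)$ and $h=\|L-L^*\|_F>0$. Take $(U^*,V^*)$ from Lemma A.2, and put $A=U-U^*$ and $B=V-V^*$. Then

$$E:=L-L^*=Z_0+AB^\top,\qquad E':=AV^\top+UB^\top=Z_0+2AB^\top,$$

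where $Z_0\in T$ and $0.99h\le\|Z_0\|_F\le1.01h$. Lemma A.4 gives $\|AB^\top\|_\Omega\le\eta\sqrt p\,h$.

Let $\Lambda$ attain the minimum in $F_k(L)$. Then $L$ also locally minimizes $\|\cdot-X\|^2_{\Omega\setminus\Lambda}$ among rank $r$ matrices. Hence $\langle L-X,E'\rangle_{\Omega\setminus\Lambda}=0$.

The set $\Lambda\cup\Lambda_*$ has at most $2k$ entries, so it is $(c_0/m)$-sparse. By (4),

$$\langle L-X,E'\rangle_{\Omega\setminus(\Lambda\cup\Lambda_*)}=\langle E,E'\rangle_{\Omega\setminus(\Lambda\cup\Lambda_*)}\ge ph^2/2 .$$

Since $k\ge k^*$ and $\Lambda$ contains the largest residuals,

$$\|L-X\|_{\Lambda_*\setminus\Lambda}\le\|E\|_{\Lambda\setminus\Lambda_*}\le3\eta\sqrt p\,h.$$

Also $\|E'\|_{\Lambda_*}\le4\eta\sqrt p\,h$. Therefore $\langle L-X,E'\rangle_{\Omega\setminus\Lambda}\ge(1/2-12\eta^2)ph^2>0$, a contradiction.

Row norms were used only in Lemma A.4. If $p\ge C(p_0+\varepsilon^2)$, the argument applies to a balanced factorization of any rank $r$ matrix within distance $\varepsilon$ of $L^*$. $\blacksquare$

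## B Proofs of Lemmas A.1–A.5

### B.1 Proof of Lemma A.1

The bounds on $d_i$ and $d_j'$ follow from the Chernoff bound. Let $\mathcal P_T$ and $\mathcal P_\Omega$ be the orthogonal projections onto $T$ and onto the matrices supported on $\Omega$. Theorem 4.1 of Candès and Recht (2009) states the following, for an absolute constant $C_R$ and every $\beta>1$. With probability at least $1-3n_1^{-\beta}$,

$$\|p^{-1}\mathcal P_T\mathcal P_\Omega\mathcal P_T-\mathcal P_T\|_{op}\le C_R\sqrt{\beta p_0/p},$$

provided the right side is below one. This gives the first inequality.

For the second, write $Z=A\bar V^\top+\bar UB^\top$ with $\bar U^\top A=0$, so that $\|Z\|_F^2=\|A\|_F^2+\|B\|_F^2$. Then sum over $\Lambda$ the bound

$$Z_{ij}^2\le2m\|A_i\|^2/n_2+2m\|B_j\|^2/n_1.\qquad\blacksquare$$

### B.2 Proof of Lemma A.2

(a) The matrix $L=UV^\top$ has rank $r$, with nonzero singular values in $[1-\varepsilon_0,\kappa+\varepsilon_0]$. Let $y$ be a unit eigenvector of $U^\top U$ with eigenvalue $\lambda$. Then $u=Uy/\sqrt\lambda$ is a unit vector in the range of $L$, so

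$$\|L^\top u\|=\sqrt\lambda\,\|Vy\|\in[1-\varepsilon_0,\kappa+\varepsilon_0].$$

This number is the geometric mean of $\lambda$ and $\|Vy\|^2$, which differ by at most $1/20$. Hence $\sqrt\lambda\in[0.96,1.03\sqrt\kappa]$, and the same holds for $V$. All steps together have length at most $\sqrt\delta\le\sqrt{\varepsilon_0}$, so the iterates are regular.

(b) Let $\Pi=\bar U\bar U^\top$, $E=UV^\top-L^*$ and $U^*=\Pi U$. Since $(I-\Pi)E=(U-U^*)V^\top$,

$$\|U-U^*\|_F\le\|(I-\Pi)E\|_F/0.9.$$

So $\sigma_r(U^*)\ge0.8$, and there is a unique $V^*$ with $U^*V^{*\top}=L^*$. Since $\Pi E=U^*(V-V^*)^\top$,

$$\|V-V^*\|_F\le\|\Pi E\|_F/0.8.$$

The squared distances sum to at most $h^2/0.64\le2h^2$. Both $U^*$ and $V^*$ have operator norm at most $1.1\sqrt\kappa+2h\le\sqrt{3\kappa}$. Their ranges are those of $\bar U$ and $\bar V$, so Assumption 1 gives $(U^*,V^*)\in\mathcal B_\mu$. $\blacksquare$

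### B.3 Proof of Lemma A.3

Let $M=U^\top U$ and $N=V^\top V$. The positive definite matrix

$$G=M^{-1/2}(M^{1/2}NM^{1/2})^{1/2}M^{-1/2}$$

satisfies $GMG=N$, so $Q=G^{1/2}$ balances the pair. If $y$ is an eigenvector of $G$ with eigenvalue $\lambda$, then $\lambda=\|Vy\|/\|Uy\|$. Both $\lambda$ and $1/\lambda$ are thus at most $(1+\nu)/(1-\nu)\le(1+2\nu)^2$. $\blacksquare$

### B.4 Proof of Lemma A.4

If $p\ge C\varepsilon^2$, then $\|AB^\top\|_F\le4\sqrt K\varepsilon h\le\eta\sqrt p\,h$. Otherwise $pn_2\ge C\ell m\kappa$. In this case

$$D:=\frac{\eta^2pn_2}{192Km\kappa}$$

exceeds any prescribed multiple of $\ell$, once $C$ is large.

**Counting observations.** For an integer $t\ge1$ with $\zeta=t/n_2\le\varepsilon^2/(m\kappa)$, let $s=\lceil\zeta n_1\rceil\ge t$. We claim that, simultaneously for all such $t$, every $s\times t$ submatrix has at most $Ds$ observations.

By the Chernoff bound, a given submatrix fails with probability at most $q^{Ds}$, where

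$$q=\frac{ept}{D}=\frac{192eKm\kappa\,\zeta}{\eta^2}\le\frac{192e\,\varepsilon}{\eta^2}\le\sqrt\varepsilon .$$

By the definition of $\ell$, for large $C$,

$$q^D\le q^7\varepsilon^{(D-7)/2}=\Big(\frac\zeta e\Big)^7\Big(\frac{192e^2Km\kappa}{\eta^2}\Big)^7\varepsilon^{(D-7)/2}\le\Big(\frac\zeta e\Big)^7.$$

There are at most $(e/\zeta)^{2s}$ submatrices of this shape. The failure probability for this $t$ is therefore at most

$$(\zeta/e)^{5s}\le\big(s/(en_1)\big)^{5s}\le n_1^{-5}.$$

A union bound over $t$ proves the claim.

**From counts to products.** Multiply the factor of norm at most $2h$ by $K^{1/4}$, and divide the other by $K^{1/4}$. This leaves $AB^\top$ unchanged. Put

$$M=12\sqrt Km\kappa,\qquad z=\frac{h^2}{3m\kappa},\qquad a_i=\frac{n_1\|A_i\|^2}{M},\qquad b_j=\frac{n_2\|B_j\|^2}{M}.$$

Then $a_i,b_j\in[0,1]$, $\sum_ia_i\le zn_1$ and $\sum_jb_j\le zn_2$. We show that $\sum_\Omega a_ib_j\le4Dzn_1$.

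If $zn_2<1$, the sum is at most $zn_1$. Otherwise take $t=\lceil zn_2\rceil$, so that $\zeta\le2z\le\varepsilon^2/(m\kappa)$ and $zn_1\le s\le4zn_1$. The vectors $a$ and $b$ are convex combinations of indicators of sets of size at most $s$ and $t$. By the claim, the sum is at most $Ds\le4Dzn_1$. Therefore

$$\|AB^\top\|_\Omega^2\le\frac{M^2}{n_1n_2}\sum_{(i,j)\in\Omega}a_ib_j\le\frac{4DM^2z}{n_2}=\eta^2ph^2.\qquad\blacksquare$$

### B.5 Proof of Lemma A.5

The sum in (5) has independent positive semidefinite terms of norm at most $R=1/(C\log n_1)$, and its expectation is $pI$. By the matrix Chernoff bound (Tropp, 2012, Theorem 1.1), its norm exceeds a value $y\ge p$ with probability at most $r(ep/y)^{y/R}$. For $y=\max\{e^2c,8/C\}$ this is at most $n_1^{-7}$. The same holds for columns, and we take a union bound over all pairs.

For the submatrix, put $d=pn_2$ and condition on the row counts. By Lemma A.1, they are all at least $d/2$, except with probability $n_1^{-4}$. Given the counts, the rows of $\Omega$ are independent uniform subsets.

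Suppose that the first $\lfloor n_1/2\rfloor$ rows contain no full $2\times2$ submatrix. They then cover at least $(n_1/3)(d^2/16)$ distinct pairs of columns, which is a fraction at least $d^2/(24n_1)$ of all pairs. Each later row contains a uniformly random pair. The probability that none of them contains a covered pair is at most $\exp(-d^2/48)\le n_1^{-4}$. $\blacksquare$
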